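\documentclass[leqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sing}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The most stably rank-deficient matrix]{A Sonin function for Painlev\'e IV\\ and the most stably rank-deficient matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $n>r\geq1$, we find all hermitian $n\times n$ matrices that are most likely to lie within distance $\eps$ of corank $r$ after the addition of GUE noise, in the limit $\eps\to0$. There are two steps:

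(i) We construct a Sonin function for the fourth Painlev\'e equation. It shows that the local maxima of $e^{-rt^2/2}\,\E\det(t-X)^{2r}$ decrease along $t\geq0$ when $X$ is a GUE matrix of any size.

(ii) We show that every maximizer is a multiple of the identity. If $n-r$ is even, zero is the only maximizer. If $n-r$ is odd, there are exactly two, and they beat zero by a factor between $e^{r/(6n)}$ and $2^{r/n}$.
\end{abstract}

\maketitle

\section{Introduction}

A hermitian matrix with a large kernel loses it as soon as noise is added. Which matrix has the best chance of staying close to a prescribed corank, and by how much can it outperform the zero matrix? We answer both questions for complex Gaussian noise, to leading order in the tolerance.

Our starting point is a theorem of Killip and Vi\c{s}an on corank one. Throughout, $X_n$ is an $n\times n$ GUE matrix, that is, a random hermitian matrix with density proportional to $\exp\{-\frac12\tr X_n^2\}$.

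\begin{thm}[{\cite[Theorem~3.4]{KV}}]\label{T:KV}
The eigenvalue density of $X_n$ is largest at the origin if $n$ is odd. If $n$ is even, it is largest at the two zeros of the Hermite polynomial $\mathrm{He}_n$ nearest the origin.
\end{thm}

So in even dimensions, a suitable matrix $tI+X_n$ is more likely to be nearly singular than $X_n$ itself. The proof applies Sonin's argument (see \cite[\S7.31]{Szego}) to the linear equation satisfied by the Hermite functions. Killip and Vi\c{s}an conjecture that no non-scalar matrix does better.

Let $\Sing_r$ be the set of hermitian $n\times n$ matrices whose kernel has dimension at least $r$. It has codimension $r^2$. We maximize
\begin{equation}\label{E:lim}
\lim_{\eps\to0}\eps^{-r^2}\,\PP\bigl\{\dist(A+X_n,\Sing_r)\leq\eps\bigr\}
\end{equation}
over all hermitian $A$, for all $n>r\geq1$, where distance is measured in the Hilbert--Schmidt norm. The answer is Theorem~\ref{T:main}. The maximizers are scalar, and zero is optimal exactly when the target \emph{rank} $n-r$ is even. When it is odd, the optimum exceeds the value at zero by a factor between $e^{r/(6n)}$ and $2^{r/n}$. Thus the parity effect of Theorem~\ref{T:KV}, which has relative size of order $1/n$, grows to a constant factor when $r$ is proportional to $n$. No choice of matrix, dimension, or corank pushes that factor to two.

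Bounds that are uniform in $A$ have been studied before. Aizenman, Peled, Schenker, Shamis, and Sodin \cite[Theorem~2]{APSSS} show that $A+X_n$ has $r$ or more eigenvalues in $[-\eps,\eps]$ with probability at most $(C\sqrt n\,\eps)^r/r!$. Nguyen \cite[Theorem~1.16]{Nguyen} obtains an exponent quadratic in $r$, for much more general noise. Unlike ours, these estimates hold for each $\eps>0$. They do not identify the best constant or the extremal matrices. For non-hermitian complex Gaussian noise there is no parity effect: the coupling of \'Sniady \cite{Sniady} shows that zero is always optimal.

The case $r=1$ of Theorem~\ref{T:main} is the $\beta=2$ case of \cite[Conjecture~3.5]{KV}. Our main concern is $r\geq2$, where we know of no earlier solution even among scalar $A$. The difficulty is that the linear equation behind Theorem~\ref{T:KV} gives way to Painlev\'e IV. Section~\ref{S:2} develops a Sonin argument for that equation. Section~\ref{S:3} reduces general $A$ to the scalar case by means of a correlation inequality. We prove nothing about real or quaternionic noise.

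Here is the smallest example with $r\geq2$. When $n=3$, $r=2$, and $A=tI$, the limit \eqref{E:lim} is a constant multiple of $(t^4+6t^2+3)e^{-t^2}$. This is largest when $t^2=\sqrt7-2$. Hence the hermitian $3\times3$ matrices most likely to appear to have rank one are $\pm(\sqrt7-2)^{1/2}I$. They beat the zero matrix by about $27$ percent.

\section{The envelope of a Painlev\'e tau function}\label{S:2}

Fix integers $m,r\geq1$ and put $n=m+r$. This section concerns the function
\begin{equation}\label{E:f}
f(t):=e^{-rt^2/2}\,\E\det(t-X_m)^{2r}.
\end{equation}
It is a Gaussian times a positive even polynomial of degree $2rm$. Write $\Delta(y)=\prod_{i<j}(y_j-y_i)$ and $Z_m=(2\pi)^{m/2}\prod_{j=1}^m j!$. The eigenvalues of $X_m$ have joint density $Z_m^{-1}\Delta(y)^2e^{-|y|^2/2}$ (see \cite{Mehta}), and so
\begin{equation}\label{E:tau}
f(t)=Z_m^{-1}e^{-nt^2/2}\int_{\R^m}\Delta(y)^2\prod_{j=1}^m y_j^{2r}e^{ty_j-y_j^2/2}\,dy .
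\end{equation}
In this section, $\langle\,\cdot\,\rangle$ and $\Var$ refer to the probability density proportional to this integrand. We work with
$$
p:=\frac{f'}{rf}\qtq{and} q:=p'.
$$
These are rational functions without real poles; $p$ is odd and $q$ is even.

Forrester and Witte \cite[(1.9), (1.12), (1.13)]{FW} prove the following; see also \cite{CF}. In the $m$-point unitary ensemble with weight $e^{-\lambda^2}$, the logarithmic derivative $V(s)$ of $\E\prod_j(s-\lambda_j)^{a}$ solves the $\sigma$-form of Painlev\'e IV,
$$
(V'')^2-4(sV'-V)^2+4V'(V'-2a)(V'+2m)=0.
$$
Taking $a=2r$, $t=\sqrt2\,s$, and $V=\sqrt2\,r(p+t)$, this reads
\begin{equation}\label{E:PIV}
(q')^2=(p-tq)^2+4(n+rq)(1-q^2).
\end{equation}
As $f$ is not a Gaussian, $q'\not\equiv0$. We may therefore differentiate \eqref{E:PIV} and cancel $q'$ to get
\begin{equation}\label{E:PIV'}
q''=2r(1-q^2)-4q(n+rq)-t(p-tq).
\end{equation}

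Besides the equation, we need the initial data and one positivity property.

\begin{lmm}\label{L:data}
We have $q(0)=(-1)^{m+1}$. Moreover, for all $t\in\R$,
$$
\Theta:=4n+4rq+p^2-t^2>0.
$$
\end{lmm}

\begin{proof}
Let $P_j$ be the monic orthogonal polynomials for $w(y)=y^{2r}e^{-y^2/2}$, and let $h_j=\int P_j^2w$. Expanding $\int(P_jP_{j-1}w)'=0$ gives
$$
h_j=jh_{j-1}+2r\int y^{-1}P_jP_{j-1}\,w\,dy.
$$
If $j$ is even, then $P_{j-1}/y$ is a polynomial of degree $j-2$ and the integral vanishes. If $j$ is odd, then $P_j/y$ is monic of degree $j-1$ and the integral is $h_{j-1}$. Thus
\begin{equation}\label{E:h}
h_j/h_{j-1}=j\quad\text{for even $j$},\qquad h_j/h_{j-1}=j+2r\quad\text{for odd $j$}.
\end{equation}
By \eqref{E:tau}, $n+rq=\Var(\sum y_j)$. At $t=0$, the $y_j$ form the determinantal process given by the projection $\Pi$ of $L^2(w)$ onto polynomials of degree less than $m$. The variance is then $\tr\{\Pi y(1-\Pi)y\}=h_m/h_{m-1}$, which proves the first claim.

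Next, put $T=\sum y_j^{-1}$ and $T_2=\sum y_j^{-2}$. Differentiating \eqref{E:f}, we find
$$
p=-t+2\langle T\rangle\qtq{and} q=-1-2\langle T_2\rangle+4r\Var T.
$$
Now multiply the integrand in \eqref{E:tau} by $y_j^{-1}$, apply $\partial_{y_j}$, integrate, and sum over $j$. The factors $y_j^{2r}$ absorb all the singularities. Since
$$
\sum_{i\neq j}\frac{2}{y_j(y_j-y_i)}=T_2-T^2,
$$
the outcome is $\langle 2rT_2-T^2+tT\rangle=m$. Combining these three relations gives $\Theta=4(4r^2-1)\Var T>0$.
\end{proof}

As $Z_mf(0)=m!\,h_0\cdots h_{m-1}$ and $h_0=\sqrt{2\pi}\,(2r-1)!!$, the relations \eqref{E:h} also recover the known value \cite{MN}
\begin{equation}\label{E:f0}
f(0)=\prod_{j=1}^m\frac{(2r+2\lfloor j/2\rfloor-1)!!}{(2\lfloor j/2\rfloor-1)!!},\qquad\text{where }(-1)!!=1.
\end{equation}

Positivity of $\Theta$ allows us to factor \eqref{E:PIV}. Define
$$
z:=t-pq,\qquad \xi_\pm:=\frac{q'\pm z}{\Theta},\qquad e_\pm:=-(p+\xi_\pm).
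$$
Because $(p-tq)^2-z^2=(p^2-t^2)(1-q^2)$, equation \eqref{E:PIV} becomes
\begin{equation}\label{E:factor}
\Theta\,\xi_+\xi_-=1-q^2.
\end{equation}
We also record the expanded form of the definition of $e_+$:
\begin{equation}\label{E:e+}
-\Theta e_+=q'+p\bigl[4n+(4r-1)q+p^2\bigr]+t(1-tp).
\end{equation}

\begin{lmm}\label{L:signs}
The functions $e_\pm$ obey
\begin{equation}\label{E:e'}
e_\pm'=\mp\xi_\pm e_\pm+2(r\mp1)\xi_\pm^2 .
\end{equation}
Moreover, the following hold for all $t\geq0$:
\begin{enumerate}
\item[(a)] $e_+\geq0$ and $e_-\geq0$.
\item[(b)] If $p\geq0$, then $|q|\leq1$ and $2pz\leq1-q^2$.
\item[(c)] $1+q+2p^2-tp\geq0$.
\end{enumerate}
\end{lmm}

\begin{proof}
From \eqref{E:PIV'} and the definitions,
$$
q''=2r(1-q^2)-q\Theta-pz,\qquad z'=1-q^2-pq',\qquad \Theta'=4rq'-2z.
$$
Using \eqref{E:factor}, we deduce
$$
\frac{(q'\pm z)'}{\Theta}=(2r\pm1)\xi_+\xi_--q\mp p\xi_\pm
$$
and
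\begin{equation}\label{E:Theta'}
\Theta'/\Theta=(2r-1)\xi_++(2r+1)\xi_-.
\end{equation}
The mixed terms cancel in the quotient rule, leaving $\xi_\pm'=-q\mp p\xi_\pm-(2r\mp1)\xi_\pm^2$. This is \eqref{E:e'}.

By parity, $e_\pm(0)=0$. Regarded as a linear equation for $e_\pm$, \eqref{E:e'} has non-negative forcing. This proves (a), which says that $\xi_\pm\leq-p$.

If $p\geq0$, then $\xi_\pm\leq-p\leq0$. Hence $|q|\leq1$ by \eqref{E:factor}, and
$$
2pz=\Theta p\,(\xi_+-\xi_-)\leq\Theta p\,|\xi_-|\leq\Theta|\xi_+||\xi_-|=1-q^2.
$$
This proves (b).

For (c), we start from the identity
$$
2(1+q+p^2-tp)=(1+q)^2+2p^2(1-q)+(1-q^2-2pz).
$$
It gives (c) whenever $q\leq1$ and $2pz\leq1-q^2$, and in particular whenever $p\geq0$. If $p<0$ and $q\geq-1$, then (c) is evident.

Suppose finally that $p<0$ and $q<-1$. By \eqref{E:factor}, $\xi_+$ and $\xi_-$ have opposite signs. The positive one is at most $|p|$, while the negative one has modulus at most $|\xi_+-\xi_-|=2|z|/\Theta$. Thus $q^2-1\leq2|p||z|$. When $z\geq0$, this says $2pz\leq1-q^2$ and we are done. When $z<0$, we have $|z|=pq-t\leq|p||q|$. Then $q^2-1\leq2p^2|q|$, so $|q|-1\leq2p^2$, and (c) follows because $-tp\geq0$.
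\end{proof}

Sonin's argument rests on a monotone function whose value at each local maximum determines the height of that maximum. Here we use two monotone functions, each of which sees both the height and the curvature. Let $\kappa$ be the larger root of
$$
\kappa+2/\kappa=4r-1,\qtq{so that} 2\leq\kappa<4r.
$$

\begin{lmm}\label{L:Sonin}
On $[0,\infty)$, the function
$$
S:=f^{\kappa/r}\bigl[4n+1+\kappa q+p^2-\kappa tp\bigr]
$$
is strictly decreasing, and the function $Q:=f^{-4}\,\Theta\,e_+e_-$ is non-decreasing.
\end{lmm}

\begin{proof}
Using $f'=rpf$, the choice of $\kappa$, and then \eqref{E:e+}, we compute
\begin{align*}
S'&=\kappa f^{\kappa/r}\bigl\{q'+p\bigl[4n+(4r-1)q+p^2\bigr]-tq-\kappa tp^2\bigr\}\\
&=-\kappa f^{\kappa/r}\bigl\{\Theta e_++t\bigl[1+q+\kappa p^2-tp\bigr]\bigr\}.
\end{align*}
This is non-positive by Lemma~\ref{L:signs}. The function $S$ is real-analytic, is positive at the origin, and tends to zero at infinity. It is therefore strictly decreasing.

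By \eqref{E:e'}, \eqref{E:Theta'}, and the relation $\xi_\pm(e_\pm+\xi_\pm)=p(e_\pm+p)$,
\begin{align*}
\Theta^{-1}(\Theta e_+e_-)'&=2(r-1)e_-\xi_+(e_++\xi_+)+2(r+1)e_+\xi_-(e_-+\xi_-)\\
&=4rp\,e_+e_-+2p^2\bigl[(r-1)e_-+(r+1)e_+\bigr].
\end{align*}
Hence $Q'=2f^{-4}\Theta p^2[(r-1)e_-+(r+1)e_+]\geq0$.
\end{proof}

We can now describe the envelope of $f$. As in the treatment of solitons in \cite[Theorem~2.1]{KV}, we assume that a later maximum is no lower than an earlier one and use this assumption to close the estimates.

\begin{thm}\label{T:env}
Let $m,r\geq1$ be integers and $n=m+r$. If $0\leq t_1<t_2$ are critical points of $f$ at which $f''\leq0$, then $f(t_1)>f(t_2)$.

When $m$ is even, $f$ attains its maximum only at the origin. When $m$ is odd, it does so only at $\pm t_{n,r}$, where $t_{n,r}$ is the smallest positive zero of $f'$, and
\begin{equation}\label{E:gain}
e^{r/(6n)}<f(t_{n,r})/f(0)<2^{r/n}.
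\end{equation}
\end{thm}

\begin{proof}
At a critical point in $[0,\infty)$ we have $p=0$, $|q|\leq1$, $f''=rfq$, and
$$
S=f^{\kappa/r}(4n+1+\kappa q),\qquad Q=f^{-4}(1-q^2).
$$
Suppose $f(t_2)\geq f(t_1)$. Monotonicity of $Q$ gives $1-q(t_2)^2\geq1-q(t_1)^2$. Both values of $q$ lie in $[-1,0]$, so $q(t_2)\geq q(t_1)$. Since $4n+1-\kappa>0$, it follows that $S(t_2)\geq S(t_1)$. This contradicts Lemma~\ref{L:Sonin}.

If $m$ is even, then $f''(0)<0$ by Lemma~\ref{L:data}, and we may take $t_1=0$. If $m$ is odd, then $f''(0)>0$. Thus $f'>0$ on $(0,t_{n,r})$ and $f''(t_{n,r})\leq0$, and we may take $t_1=t_{n,r}$. As $f$ is even and decays at infinity, this locates the global maxima.

It remains to prove \eqref{E:gain}. We work on $[0,t_{n,r}]$, where $p\geq0$ and so $|q|\leq1$ and $p\leq t$. Recall that $q(0)=1$, $q'(0)=0$, and $\log[f(t_{n,r})/f(0)]=r\int_0^{t_{n,r}}p\,dt$.

Put $N=n+r$. By \eqref{E:PIV'}, $q''\geq-4N-2t^2$, whence
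$$
p\geq t-\tfrac23Nt^3-\tfrac1{30}t^5.
$$
The right side is positive for $0<t\leq t_0:=(4/(3N))^{1/2}$. Therefore $t_{n,r}>t_0$ and
$$
\int_0^{t_{n,r}}p\,dt\geq\frac{10}{27N}-\frac{16}{1215N^3}>\frac1{3N}>\frac1{6n}.
$$

For the upper bound, write $q^\pm=\max\{\pm q,0\}$. Lemma~\ref{L:signs}(b) gives $tp\leq\frac12+p^2$. So, as long as $p^2\leq\frac12$, \eqref{E:e+} and $e_+\geq0$ yield
\begin{equation}\label{E:q'}
q'\leq-4n(1-q^-)\,p\leq0.
\end{equation}
This makes $(q^+)^2+4np^2$ non-increasing, so that $p^2\leq\frac1{4n}$. By continuity, this bound and \eqref{E:q'} hold on the whole of $[0,t_{n,r}]$. By \eqref{E:q'}, the initial interval on which $q\geq-\frac12$ contributes at most
$$
\int_{-1/2}^1\frac{dq}{4n(1-q^-)}=\frac{1+\log2}{4n}
$$
to $\int p\,dt$. On the remaining interval, if there is one, $p\leq-2pq=-(p^2)'$, so it contributes at most $\frac1{4n}$. Finally, $2+\log2<4\log2$.
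\end{proof}

\section{The most stably rank-deficient matrix}\label{S:3}

Fix $n>r\geq1$ and put $m=n-r$. Let $A$ be a hermitian $n\times n$ matrix and $M=A+X_n$. We write $|B|^2=\tr B^*B$, and $dU$ for Haar probability measure on the unitary group.

By Weyl's integration formula, the $r$-point correlation function of the eigenvalues of $M$ is
$$
R_A^{(r)}(x)=\Delta(x)^2\,\Gamma(A,x),\qquad x\in\R^r,
$$
where
$$
\Gamma(A,x)=\frac{n!}{m!\,Z_n}\int_{\R^m}\int_{U(n)}\Delta(y)^2\prod_{i,j}(x_i-y_j)^2\,e^{-\frac12|\diag(x,y)-U^*AU|^2}\,dU\,dy.
$$
The function $\Gamma$ is smooth and positive. We set $F(A):=\Gamma(A,0)$. Comparison with \eqref{E:tau} shows
\begin{equation}\label{E:scalar}
F(tI)=\gamma_{n,r}f(t),\qtq{where}\gamma_{n,r}=\frac{n!\,Z_m}{m!\,Z_n}=(2\pi)^{-r/2}\prod_{j=m}^{n-1}\frac1{j!}.
\end{equation}
The next lemma, which extends \cite[Lemma~3.1]{KV}, identifies $F$ with \eqref{E:lim}.

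\begin{lmm}\label{L:tube}
With $\omega_r=\frac1{r!}\int_{|x|\leq1}\Delta(x)^2\,dx$, we have
$$
\lim_{\eps\to0}\eps^{-r^2}\,\PP\bigl\{\dist(M,\Sing_r)\leq\eps\bigr\}=\omega_rF(A).
$$
\end{lmm}

\begin{proof}
Let $\mathcal N$ count the sets of $r$ eigenvalues of $M$ whose squares sum to at most $\eps^2$. By the Eckart--Young theorem, the event in question is $\{\mathcal N\geq1\}$. Now
$$
\E\,\mathcal N=\frac1{r!}\int_{|x|\leq\eps}R_A^{(r)}(x)\,dx=\eps^{r^2}\bigl[\omega_rF(A)+o(1)\bigr].
$$
If $\mathcal N\geq2$, then $[-\eps,\eps]$ contains $r+1$ eigenvalues. The formula for $R_A^{(r+1)}$ shows that this has probability $O(\eps^{(r+1)^2})$. As $\mathcal N\leq\binom nr$, the lemma follows.
\end{proof}

Our plan is to exhibit, at every non-scalar $A$, a direction in which $F$ increases. Write
$$
U^*AU=\begin{pmatrix}K&B^*\\B&L\end{pmatrix},
$$
with $K$ of size $r\times r$ and $L$ of size $m\times m$. By Weyl's formula in dimension $m$ and the invariance of Haar measure, $F(A)$ is a constant multiple of
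\begin{equation}\label{E:Palm}
\iint\det(Y)^{2r}\exp\bigl\{\tr(LY)-\tfrac12|Y|^2-\tfrac12|A|^2\bigr\}\,dY\,dU,
\end{equation}
where $Y$ runs over the hermitian $m\times m$ matrices. From now on, $\langle\,\cdot\,\rangle$, $\Cov$, and $\Var$ refer to the probability law on pairs $(U,Y)$ proportional to this integrand. One may think of $Y$ as the invertible part of a matrix of corank $r$, and of $K$ as the compression of $A$ to its kernel.

The following identity is in the spirit of the first variation formula for Gaussian area; compare \cite{CM}.

\begin{lmm}\label{L:var}
Let $\mu(A)=\frac1r\langle\tr K\rangle$. Then
$$
\frac{d}{ds}\Big|_{s=0}\log F\bigl(A+s[\mu(A)I-A]\bigr)=\Bigl\langle\bigl|K-\tfrac1r(\tr K)I\bigr|^2\Bigr\rangle+\frac1r\Cov(\tr L,\tr Y).
$$
\end{lmm}

\begin{proof}
By \eqref{E:Palm}, the left side equals
\begin{equation}\label{E:D}
\mu(A)\langle\tr Y-\tr A\rangle+\bigl\langle|K|^2+2|B|^2+|L|^2-\tr(LY)\bigr\rangle.
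\end{equation}
We integrate by parts in each variable. No convergence issue arises, because $\det(Y)^{2r}Y^{-1}$ is polynomial in $Y$. Integration by parts in $Y$ gives
\begin{equation}\label{E:IBP1}
\bigl\langle\tr H(Y-L)\bigr\rangle=2r\bigl\langle\tr(HY^{-1})\bigr\rangle
\end{equation}
for any hermitian $m\times m$ matrix $H$ that is a continuous function of $U$.

Given a complex $m\times r$ matrix $E$, let $\delta_E$ denote differentiation along
$$
s\mapsto U\exp\Bigl\{s\begin{pmatrix}0&-E^*\\E&0\end{pmatrix}\Bigr\}.
$$
Then $\delta_EB=LE-EK$ and $\delta_EL=-BE^*-EB^*$. In terms of the real inner product $(E,E')=\operatorname{Re}\tr E^*E'$, we get $\delta_E\tr(LY)=-2(E,YB)$. For each invertible $Y$, invariance of Haar measure gives
$$
\int\delta_E\bigl\{(E,Y^{-1}B)\,e^{\tr(LY)}\bigr\}\,dU=0.
$$
Sum this over a real orthonormal basis of matrices $E$. The map $E\mapsto Y^{-1}(LE-EK)$ has real trace $2r\tr(Y^{-1}L)-2\tr K\tr Y^{-1}$, while $(Y^{-1}B,YB)=|B|^2$. Thus
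\begin{equation}\label{E:IBP2}
\langle|B|^2\rangle=\bigl\langle r\tr(LY^{-1})-\tr K\tr Y^{-1}\bigr\rangle.
\end{equation}

By \eqref{E:IBP2} and \eqref{E:IBP1} with $H=L$, the second term of \eqref{E:D} equals $\langle|K|^2-2\tr K\tr Y^{-1}\rangle$. Taking $H=(\tr K)I$ in \eqref{E:IBP1} and using $\tr L=\tr A-\tr K$, we may rewrite this as
$$
\bigl\langle|K|^2-\tfrac1r(\tr K)^2\bigr\rangle-\tfrac1r\bigl\langle\tr K\,(\tr Y-\tr A)\bigr\rangle.
$$
The last term here combines with the first term of \eqref{E:D} to give $-\frac1r\Cov(\tr K,\tr Y)$, which is $\frac1r\Cov(\tr L,\tr Y)$.
\end{proof}

To find the sign of the covariance, we use the FKG inequality \cite{FKG} in its continuous form. A function $g\geq0$ on $\R^d$ is \emph{log-supermodular} if
$$
g(x\vee y)\,g(x\wedge y)\geq g(x)\,g(y),
$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Examples are non-negative functions of one coordinate, log-concave functions of a difference $x_i-x_j$, and products of these. Two facts are needed, for which see \cite{KR}. First, integrating out some of the variables preserves log-supermodularity. Second, under a log-supermodular probability density, two square-integrable functions that are non-decreasing on its support have non-negative covariance.

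\begin{lmm}\label{L:FKG}
If $A$ is not a multiple of the identity, then $\Cov(\tr L,\tr Y)>0$.
\end{lmm}

\begin{proof}
Let $\W=\{y\in\R^m:y_1<\dots<y_m\}$. Define $D(b,y)=\det[e^{b_iy_j}]$ on $\W\times\W$, and $D=0$ elsewhere. We first check that $D$ is log-supermodular on $\R^{2m}$.

By the Karlin--McGregor formula \cite{KM}, $(2\pi)^{-m/2}e^{-(|b|^2+|y|^2)/2}D(b,y)$ is the time-one transition density of Brownian motion killed on leaving $\W$. Suppose we require the path to lie in $\W$ only at the times $k2^{-N}$. The resulting density is a marginal of a product of one-dimensional heat kernels and indicators of $\W$, so it is log-supermodular. It converges pointwise to the killed density as $N\to\infty$, because independent Brownian bridges with distinct endpoints almost surely do not touch without crossing. This proves the assertion.

Let $b$ and $y$ be the ordered eigenvalues of $L$ and $Y$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that on $\W\times\W$,
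$$
J(b,y):=\int_{U(m)}e^{\tr(\diag(b)V\diag(y)V^*)}\,dV=\frac{c_m\,D(b,y)}{\Delta(b)\Delta(y)}
$$
with $c_m>0$. Conditional on $U$, the density of $y\in\W$ is proportional to
\begin{equation}\label{E:cond}
J(b,y)\,\Delta(y)^2\prod_j y_j^{2r}e^{-y_j^2/2}.
\end{equation}
This is log-supermodular in $y$ when $b\in\W$.

Suppose for now that $A$ has simple spectrum. Under Haar measure, the eigenvalues of the nested corners of $U^*AU$ are uniformly distributed on the polytope of interlacing (Gelfand--Tsetlin) arrays whose top row is the spectrum of $A$; see \cite{Bar}. The row of length $m$ is $b$. The shorter rows occupy a volume proportional to $\Delta(b)$. Integrating the indicator of the remaining interlacing inequalities over the rows of lengths $m+1,\dots,n-1$ produces a log-supermodular function $v(b)$. So under \eqref{E:Palm}, the pair $(b,y)$ has density proportional to
$$
v(b)\,D(b,y)\,\Delta(y)\prod_jy_j^{2r}e^{-y_j^2/2}.
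$$
This is log-supermodular, and hence so is the marginal density of $b$.

Let $\psi(b)$ be the mean of $\sum y_j$ under \eqref{E:cond}, and use a subscript $b$ for variances and covariances under that law. Put $u_i=\partial_{b_i}\log J$, which obeys $|u_i|\leq\max_j|y_j|$. Log-supermodularity of $D$ gives $\partial_{y_j}u_i\geq0$ on $\W\times\W$. Adding $s$ to every $y_j$ adds $s$ to $u_i$, so $\sum_j\partial_{y_j}u_i=1$. Therefore both $u_i$ and $\sum y_j-u_i$ are non-decreasing in $y$, and the FKG inequality yields
$$
\partial_{b_i}\psi=\Cov_b\Bigl(u_i,\sum y_j\Bigr)\geq\Var_b(u_i)\qquad\text{for }b\in\W.
$$
The right side is continuous on all of $\R^m$. It is also positive, since $u_i$ is never constant in $y$. So for each $\rho>0$ there is $\eta>0$ such that $\psi(b)-\eta\sum b_i$ is non-decreasing on $\W\cap[-\rho,\rho]^m$. A second application of FKG gives
$$
\Cov(\tr L,\tr Y)=\Cov\Bigl(\sum b_i,\psi(b)\Bigr)\geq\eta\Var(\tr L)
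$$
whenever $A$ has simple spectrum contained in $(-\rho,\rho)$.

Both sides are continuous in $A$, so the assumption of simple spectrum can be dropped. If $A$ is not scalar, then $\tr L$ is a non-constant continuous function of $U$, and so $\Var(\tr L)>0$.
\end{proof}

We have now assembled everything needed for the main theorem.

\begin{thm}\label{T:main}
Let $n>r\geq1$, and consider the limit \eqref{E:lim}, which equals $\omega_rF(A)$, as a function of the hermitian $n\times n$ matrix $A$. All its critical points are multiples of the identity.

If $n-r$ is even, it attains its maximum at $A=0$ and nowhere else. If $n-r$ is odd, it attains its maximum at $A=\pm t_{n,r}I$ and nowhere else, with $t_{n,r}>0$ as in Theorem~\ref{T:env}, and
$$
e^{r/(6n)}F(0)<\max_AF(A)<2^{r/n}F(0).
$$
In either case,
$$
F(0)=(2\pi)^{-r/2}\prod_{j=n-r}^{n-1}\frac1{j!}\ \prod_{j=1}^{n-r}\frac{(2r+2\lfloor j/2\rfloor-1)!!}{(2\lfloor j/2\rfloor-1)!!}.
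$$
\end{thm}

\begin{proof}
By Lemmas~\ref{L:var} and~\ref{L:FKG}, the derivative of $F$ in the direction $\mu(A)I-A$ is positive at every non-scalar $A$. In particular, no such $A$ is critical.

Given a non-scalar $A$, solve
$$
\tfrac{d}{ds}A_s=\mu(A_s)I-A_s\qtq{with}A_0=A.
$$
The function $\mu$ is smooth, and $\mu(A_s)$ lies between the extreme eigenvalues of $A_s$. Hence the solution exists for all $s\geq0$ and has the form $A_s=e^{-s}A+c(s)I$. Its spectrum has diameter $O(e^{-s})$, so $\frac d{ds}A_s=O(e^{-s})$ and $A_s$ converges to some $tI$. As $A_s$ is non-scalar for every finite $s$, we conclude that $F(A)<F(tI)$.

The remaining claims follow from \eqref{E:scalar}, Theorem~\ref{T:env}, and \eqref{E:f0}.
\end{proof}

The same constant is optimal for level repulsion in the GUE itself. This extends Theorem~\ref{T:KV} to the higher correlation functions.

\begin{cor}\label{C:rep}
Let $n>r\geq1$ and $C_{n,r}=\max_AF(A)$. Then
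$$
R_0^{(r)}(x)\leq C_{n,r}\prod_{i<j}(x_i-x_j)^2\qquad\text{for all }x\in\R^r,
$$
and no smaller constant will do.
\end{cor}

\begin{proof}
By H\"older's inequality,
$$
\Gamma(0,x)=\gamma_{n,r}\,e^{-|x|^2/2}\,\E\prod_{i=1}^r\det(x_i-X_m)^2\leq\gamma_{n,r}\prod_{i=1}^rf(x_i)^{1/r}\leq C_{n,r}.
$$
Equality holds when all the $x_i$ equal the same maximizer of $f$, and $\Gamma$ is continuous.
\end{proof}

We have shown that $\Gamma(A,x)\leq C_{n,r}$ when $x=0$ and $A$ is arbitrary, and when $A=0$ and $x$ is arbitrary. We expect, but have not proved, that the two freedoms cannot be combined to do better.

\begin{conjecture}
For all $n>r\geq1$, every hermitian $A$, and every $x\in\R^r$, we have $R_A^{(r)}(x)\leq C_{n,r}\Delta(x)^2$.
\end{conjecture}

For $r=1$ this follows from Theorem~\ref{T:main} by translation. In general, it would give $\PP\{\dist(A+X_n,\Sing_r)\leq\eps\}\leq\omega_rC_{n,r}\,\eps^{r^2}$ for every $\eps>0$.

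\begin{thebibliography}{99}

\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, \emph{Matrix regularizing effects of Gaussian perturbations}. Commun. Contemp. Math. \textbf{19} (2017), 1750028. arXiv:1509.01799.

\bibitem{Bar} Yu. Baryshnikov, \emph{GUEs and queues}. Probab. Theory Related Fields \textbf{119} (2001), 256--274.

\bibitem{CF} Y. Chen and M. V. Feigin, \emph{Painlev\'e IV and degenerate Gaussian unitary ensembles}. J. Phys. A \textbf{39} (2006), 12381--12393. arXiv:math-ph/0606064.

\bibitem{CM} T. H. Colding and W. P. Minicozzi II, \emph{Generic mean curvature flow I; generic singularities}. Ann. of Math. \textbf{175} (2012), 755--833.

\bibitem{FW} P. J. Forrester and N. S. Witte, \emph{Application of the $\tau$-function theory of Painlev\'e equations to random matrices: PIV, PII and the GUE}. Comm. Math. Phys. \textbf{219} (2001), 357--398. arXiv:math-ph/0103025.

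\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, \emph{Correlation inequalities on some partially ordered sets}. Comm. Math. Phys. \textbf{22} (1971), 89--103.

\bibitem{IZ} C. Itzykson and J.-B. Zuber, \emph{The planar approximation. II}. J. Math. Phys. \textbf{21} (1980), 411--421.

\bibitem{KM} S. Karlin and J. McGregor, \emph{Coincidence probabilities}. Pacific J. Math. \textbf{9} (1959), 1141--1164.

\bibitem{KR} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions}. J. Multivariate Anal. \textbf{10} (1980), 467--498.

\bibitem{KV} R. Killip and M. Vi\c{s}an, \emph{Sonin's argument, the shape of solitons, and the most stably singular matrix}. arXiv:1811.01836.

\bibitem{Mehta} M. L. Mehta, \emph{Random matrices}. Third edition. Elsevier, Amsterdam, 2004.

\bibitem{MN} M. L. Mehta and J.-M. Normand, \emph{Probability density of the determinant of a random Hermitian matrix}. J. Phys. A \textbf{31} (1998), 5377--5391.

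\bibitem{Nguyen} H. H. Nguyen, \emph{Random matrices: overcrowding estimates for the spectrum}. J. Funct. Anal. \textbf{275} (2018), 2197--2224. arXiv:1709.06682.

\bibitem{Sniady} P. \'Sniady, \emph{Random regularization of Brown spectral measure}. J. Funct. Anal. \textbf{193} (2002), 291--313.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal polynomials}. Fourth edition. American Mathematical Society, Providence, RI, 1975.

\end{thebibliography}

\end{document}
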